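\documentclass[12pt,reqno]{amsart}

\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\newcommand{\Tr}{{\rm Tr\,}}
\newcommand{\conv}{{\rm conv\,}}
\newcommand{\fat}{{\rm fat}}
\newcommand{\KL}{{\rm KL}}
\newcommand{\E}{\mathsf E}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Asymptotic minimax regret]{Asymptotic minimax regret\\ of an infinite function class}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that the minimax regret of online learning, divided by the square root of the horizon, converges for every bounded class of loss functions whose sequential fat-shattering dimension satisfies $\int_0^1\sqrt{\fat_\alpha}\,d\alpha<\infty$. The class and the outcome set need not be finite, compact or convex, and the integral condition is optimal. The limit is described by a triangular system of obstacle problems for $G$-heat equations. It follows that the factor $2$ in the bound of the regret by the sequential Rademacher complexity disappears in the limit, and that regret $o(\sqrt n)$ is possible for adversarial data exactly when it is possible for i.i.d. data.
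\end{abstract}

\maketitle

\section{Preliminaries}\label{sec:1}
Let $\mathcal Z$ be a set and $\mathcal F$ a nonempty class of functions $f:\mathcal Z\to[-1,1]$. Fix a convex set $\mathcal Q\supset\mathcal F$ of such functions. In round $t$ a learner chooses $q_t\in\mathcal Q$, an adversary answers with $z_t\in\mathcal Z$, and the learner loses $q_t(z_t)$. The \emph{normalized minimax regret} is
\begin{equation}\label{1.1}
\mathcal V_n=\inf_{q_1}\sup_{z_1}\dots\inf_{q_n}\sup_{z_n}\frac1{\sqrt n}\left(\sum_{t=1}^n q_t(z_t)-\inf_{f\in\mathcal F}\sum_{t=1}^n f(z_t)\right).
\end{equation}
We treat two cases together. In the \emph{proper} case $\mathcal Q=\conv\mathcal F$, so that the learner randomizes over $\mathcal F$. In the \emph{improper} case $\mathcal Q$ is closed in the topology of pointwise convergence. The second case covers supervised learning with unrestricted prediction rules.

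The basic estimate of \eqref{1.1} is due to Rakhlin, Sridharan and Tewari \cite{RST15}. A tree of depth $n$ is a sequence of maps $z_t:\{-1,1\}^{t-1}\to\mathcal Z$, $t\le n$. Write $a_1^n=(a_1,\dots,a_n)$, and let $\varepsilon_t$ be independent uniform signs. Then
\begin{equation}\label{1.2}
\mathcal V_n\le2\mathfrak R_n(\mathcal F),\qquad
\mathfrak R_n(\mathcal F)=\sup_{z_1^n}\frac1{\sqrt n}\E\sup_{f\in\mathcal F}\sum_{t=1}^n\varepsilon_t f(z_t(\varepsilon_1^{t-1})).
\end{equation}
For a finite class Rokhlin \cite{Rok16} identified $\mathfrak R^a(\mathcal F)=\lim_n\mathfrak R_n(\mathcal F)$ with the expected maximum of a $G$-normal vector in the sense of Peng \cite{Peng}, and asked about infinite classes. The sequential Rademacher complexity, however, is only an upper bound: it ignores the curvature of the losses and may have a larger order than the regret. Our goal is to find the limit of $\mathcal V_n$ itself, for infinite as well as finite classes.

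Such limits are known for particular games. Prediction with finitely many experts was solved for two experts by Cover \cite{Cov}. Its limiting equation was derived by Drenska and Kohn \cite{DK20}; see \cite{BEZ20,CD26} for explicit solutions with four and five experts. Gaussian limits for special finite repeated games with incomplete information go back to Mertens and Zamir \cite{MZ76} and De Meyer \cite{DeM96}; see \cite{San15} for a discussion. All these results rest on a finite-dimensional state variable. For general infinite classes, the sharpest results we know \cite{ABD21,BDR21} determine $\mathfrak R_n$ up to constant factors.

A tree $z$ of depth $d$ is \emph{$\alpha$-shattered} by $\mathcal F$ if there is a real-valued tree $s$ such that for every $\varepsilon\in\{-1,1\}^d$ some $f\in\mathcal F$ satisfies
$$\varepsilon_t\bigl(f(z_t(\varepsilon_1^{t-1}))-s_t(\varepsilon_1^{t-1})\bigr)\ge\alpha/2,\qquad t\le d.$$
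The largest such $d$ is the \emph{sequential fat-shattering dimension} $\fat_\alpha(\mathcal F)$ \cite{RST15b}. Except in Section \ref{sec:6}, we assume that
\begin{equation}\label{1.3}
\int_0^1\sqrt{\fat_\alpha(\mathcal F)}\,d\alpha<\infty.
\end{equation}
Block, Dagan and Rakhlin \cite{BDR21} showed that this condition makes $\mathfrak R_n$ bounded. It holds for all classes of finite Littlestone dimension. A shattered tree yields $2^d$ functions at mutual uniform distance at least $\alpha$, so it also holds for classes whose entropy in the supremum norm is $O(\alpha^{-p})$, $p<2$.

Denote by $\mathcal P$ the set of finitely supported probability measures on $\mathcal Z$, and put $\nu f=\int f\,d\nu$. The \emph{excess risk}
$$\Delta(\nu,f)=\nu f-\inf_{q\in\mathcal Q}\nu q\ge0$$
is convex in $\nu$. We assume that $\inf_{\nu,f}\Delta(\nu,f)=0$. This is automatic in the proper case, and when it fails, \eqref{1.4} below shows that $\mathcal V_n\to-\infty$.

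By a \emph{sample} of length $n$ we mean a sequence $Z_1^n$ of $\mathcal Z$-valued random elements on a finite probability space, adapted to a filtration $(\mathscr F_t)_{t=0}^n$. The conditional law of $Z_t$ given $\mathscr F_{t-1}$ is denoted by $\nu_t$. A \emph{predictable function} is a sequence $g=(g_t)$ of $\mathscr F_{t-1}$-measurable random functions $\mathcal Z\to[-1,1]$. Elements of $\mathcal F$ are regarded as constant sequences. Put
\begin{gather*}
X(g)=\frac1{\sqrt n}\sum_{t=1}^n\bigl(\nu_tg_t-g_t(Z_t)\bigr),\\
\|g\|^2=\frac1n\sum_{t=1}^n\nu_tg_t^2,\qquad D(f)=\frac1n\sum_{t=1}^n\Delta(\nu_t,f).
\end{gather*}
These expressions are defined pathwise, so they make sense for an arbitrary random element $f^*$ of $\mathcal F$. Our starting point is the duality formula of Abernethy, Agarwal, Bartlett and Rakhlin \cite{AABR09}:
\begin{equation}\label{1.4}
\mathcal V_n=\sup\E\bigl(X(f^*)-\sqrt n\,D(f^*)\bigr),
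\end{equation}
where the supremum is over all samples of length $n$ and all $f^*$. Lemma \ref{lem:dual} justifies it in the present generality.

Formula \eqref{1.4} suggests the answer. The first term stays bounded, while the second one removes every function that is not almost optimal almost all the time. So the adversary should keep a set of functions tied for the smallest risk, and may discard some of them in order to give more variance to the others. The choice of variance leads to a $G$-heat equation, and the option to discard leads to an obstacle.

The precise statement is Theorem \ref{th:main}. Since an infinite class has no finite-dimensional state variable, we prove convergence by converting a good adversary for one horizon into a good adversary for every other large horizon. This is done in Sections \ref{sec:3} and \ref{sec:4}. Section \ref{sec:5} contains bounds for the limit and an explicitly solved example. Section \ref{sec:6} shows that \eqref{1.3} is optimal.

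\section{The main result}\label{sec:2}
We first need a finite-dimensional limit theorem. Let $S$ be a finite set. For each nonempty $I\subset S$ let $\Lambda_I$ be a nonempty family of centered random vectors in $[-3,3]^I$, and put
$$G_I(B)=\frac12\sup_{Y\in\Lambda_I}\E\langle BY,Y\rangle$$
for symmetric matrices $B$. Consider functions $v_I$ on $[0,1]\times\mathbb R^I$ satisfying
\begin{gather}
\min\Bigl\{-\partial_tv_I-G_I(\partial_{xx}v_I),\ v_I-\max_{f\in I}v_{I\setminus\{f\}}\Bigr\}=0,\quad 0<t<1,\label{2.1}\\
v_I(1,x)=\max_{f\in I}x_f.\label{2.2}
\end{gather}
Here $v_\emptyset=-\infty$, and a function with index $J\subset I$ is evaluated at the restriction $x_J$ of $x$. Solutions are understood in the viscosity sense \cite{CIL92}. On the grid $t=0,1/n,\dots,1$ define $u_I^n(1,x)=\max_{f\in I}x_f$ and
\begin{equation}\label{2.3}
u_I^n(t,x)=\max_{\emptyset\ne J\subset I}\ \sup_{Y\in\Lambda_J}\E u_J^n\bigl(t+1/n,\,x_J+Y/\sqrt n\bigr).
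\end{equation}

\begin{thm}\label{th:finite}
The system \eqref{2.1}, \eqref{2.2} has a unique continuous viscosity solution of at most linear growth, and $u_I^n(0,0)\to v_I(0,0)$.
\end{thm}
\begin{proof}
We use the method of Barles and Souganidis \cite{BS91}, which was applied to the problem without obstacles in \cite{Rok15}. Put $b=9|S|$. Backward induction and Jensen's inequality show that $u_I^n$ is $1$-Lipschitz in $x$ and that, for every $a\in\mathbb R^I$,
$$\max_{f\in I}x_f\le u_I^n(t,x)\le\max_{f\in I}a_f+\sqrt{|x-a|^2+b(1-t)}.$$
Take $a=x$. The recursion \eqref{2.3} does not depend on $t$ and is nonexpansive in the supremum norm, so $|u_I^n(t,x)-u_I^n(s,x)|\le\sqrt{b|t-s|}$. After interpolation in time, the sequence is relatively compact for locally uniform convergence.

The recursion can be written as
$$\min\Bigl\{n\Bigl(u_I^n(t,x)-\sup_{Y\in\Lambda_I}\E u_I^n\bigl(t+\tfrac1n,x+\tfrac Y{\sqrt n}\bigr)\Bigr),\ u_I^n-\max_{f\in I}u^n_{I\setminus\{f\}}\Bigr\}=0.$$
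This scheme is monotone, and Taylor's formula shows that it is consistent with \eqref{2.1}. Hence every limit point is a viscosity solution \cite{BS91}.

For uniqueness, argue by induction on $|I|$. Let $v$, $w$ solve the $I$-th problem with the same obstacle. For $\epsilon>0$ the function
$$w_\epsilon=w+\epsilon\bigl(|x|^2+G_I(2\,{\rm Id})(1-t)+1/t\bigr)$$
is a supersolution of $-\partial_tu-G_I(\partial_{xx}u)=0$, because $G_I$ is sublinear. The open set $O=\{v>w_\epsilon\}$ has compact closure in $(0,1)\times\mathbb R^I$. On $O$ the function $v$ exceeds the obstacle, so it is a subsolution of the same equation. Thus $e^tv$ and $e^tw_\epsilon$ are a subsolution and a supersolution of $U-\partial_tU-G_I(\partial_{xx}U)=0$ in $O$, and they agree on $\partial O$. By the comparison principle \cite[Theorem 3.3]{CIL92}, $O$ is empty. Let $\epsilon\to0$ and exchange $v$ and $w$.
\end{proof}

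We return to the game. For $\delta>0$ and a finite nonempty $I\subset\mathcal F$ put
$$\mathcal P_I^\delta=\{\nu\in\mathcal P:\Delta(\nu,f)\le\delta\ \text{for all }f\in I\}.$$
Call $I$ \emph{$\delta$-admissible} if $\mathcal P_I^\delta\ne\emptyset$. Such sets exist, and their nonempty subsets are $\delta$-admissible. Let $\Lambda_I$ consist of the vectors $(\nu f-f(Z))_{f\in I}$, where $Z$ has law $\nu\in\mathcal P_I^\delta$. The corresponding operator is
$$G_I^\delta(B)=\frac12\sup_{\nu\in\mathcal P_I^\delta}\sum_{f,g\in I}B_{fg}\,{\rm Cov}_\nu(f,g).$$
Denote the functions in Theorem \ref{th:finite} by $u_I^{n,\delta}$ and $v_I^\delta$. They are nondecreasing in $\delta$.

\begin{thm}\label{th:main}
Under the condition \eqref{1.3} the finite limit $\mathcal V^a=\lim_{n\to\infty}\mathcal V_n$ exists, and
\begin{equation}\label{2.4}
\mathcal V^a=\lim_{\delta\downarrow0}\ \sup\bigl\{v_I^\delta(0,0): I\subset\mathcal F\ \text{is $\delta$-admissible}\bigr\}.
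\end{equation}
\end{thm}

The proof uses the control problem behind \eqref{2.3}. A \emph{$\delta$-elimination} is a sample together with finite nonempty sets $I_1\supset\dots\supset I_n$ such that $I_t$ is $\mathscr F_{t-1}$-measurable and $\nu_t\in\mathcal P_{I_t}^\delta$. By backward induction,
\begin{equation}\label{2.5}
\E\max_{f\in I_n}X(f)\le\E u_{I_1}^{n,\delta}(0,0),
\end{equation}
and $u_I^{n,\delta}(0,0)$ is the supremum of the left-hand side over all $\delta$-eliminations with $I_1\subset I$. Since $D(f)\le\delta$ for $f\in I_n$, formula \eqref{1.4} gives
\begin{equation}\label{2.6}
\mathcal V_n\ge u_I^{n,\delta}(0,0)-\delta\sqrt n.
\end{equation}
An elimination can be prolonged by repeating its last set and law. Hence, by Jensen's inequality, $\sqrt n\,u_I^{n,\delta}(0,0)$ is nondecreasing in $n$.

Call a real number $c$ \emph{attainable} if there is a sequence of samples, with lengths tending to infinity, carrying random elements $f^*$ such that
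$$\E D(f^*)\to0,\qquad\liminf\E X(f^*)\ge c.$$
The following assertion, proved in Section \ref{sec:4}, is the core of the argument. Its point is that $m_0$ does not depend on $\delta$, and $\mathcal I$ does not depend on $m$.

\begin{prop}\label{prop:key}
Let $c$ be attainable and $\eta>0$. There is $m_0$ such that for every $\delta>0$ some finite family $\mathcal I$ of $\delta$-admissible sets satisfies
\begin{equation}\label{2.7}
\max_{I\in\mathcal I}u_I^{m,\delta}(0,0)\ge c-\eta\qquad\text{for all }m\ge m_0.
\end{equation}
\end{prop}

\begin{proof}[Proof of Theorem \ref{th:main}]
Let $c^*$ be the supremum of attainable numbers, and let $w$ be the right-hand side of \eqref{2.4}. By \eqref{3.4} below, $\E|X(f^*)|$ is bounded uniformly over all sufficiently long samples. Thus $c^*<\infty$.

Taking an i.i.d. sample and a deterministic $f^*$ with arbitrarily small excess risk, we see that $\mathcal V_n\ge0$. For pairs that are optimal in \eqref{1.4} up to $1/n$, it follows that $\E D(f^*)=O(n^{-1/2})$. Hence $\limsup\mathcal V_n\le c^*$. Next, let $c<w$. For $\delta=1/j$, Theorem \ref{th:finite} provides a $\delta$-elimination of length $n\ge j$ with $\E\max_{f\in I_n}X(f)>c$. So $c$ is attainable, and $w\le c^*$.

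Conversely, let $c$ be attainable. Fix $m\ge m_0$ in \eqref{2.7}, apply \eqref{2.6}, and let $\delta\to0$. This gives $\mathcal V_m\ge c-\eta$, so $\liminf\mathcal V_n\ge c^*$. Now fix $\delta$ in \eqref{2.7} and let $m\to\infty$. This gives $\max_{I\in\mathcal I}v_I^\delta(0,0)\ge c-\eta$, so $w\ge c^*$.
\end{proof}

\begin{rem}\label{rem:finite}
For a finite class in the proper case, $\delta$ can be removed. Let $\Gamma$ be the closure of $\{(f(z))_{f\in\mathcal F}:z\in\mathcal Z\}$. Let $\Theta_I$ be the set of covariance matrices of $\gamma_I$, where $\gamma$ ranges over the random vectors in $\Gamma$ such that every $f\in I$ minimizes $\E\gamma_f$. Then
$$\mathcal V^a=\max_{I:\,\Theta_I\ne\emptyset}v_I(0,0),\qquad G_I(B)=\frac12\max_{\Sigma\in\Theta_I}\Tr(\Sigma B).$$
Indeed, the laws on $\Gamma$ form a weakly compact set, in which the images of $\mathcal P$ are dense. So for small $\delta$ the admissible sets are those with $\Theta_I\ne\emptyset$, and $G_I^\delta\to G_I$ locally uniformly. Equicontinuity, stability of viscosity solutions and uniqueness give $v_I^\delta\to v_I$.
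\end{rem}

\begin{rem}
The obstacles cannot be omitted. Take $\mathcal Z=\{1,2,3\}$ and $f_i(z)=\mathbf 1_{\{z\ne i\}}$. Only the uniform law ties all three functions, and under it $f_1-f_2$ has variance $2/3$. Once $f_3$ is discarded, this variance can be raised to $1$. Without obstacles the triple would give $\sqrt3/(2\sqrt\pi)$, and a pair would give the smaller value $1/\sqrt{2\pi}$. Discarding $f_3$ at time $1/2$, if it is far enough behind, strictly improves the first value. Thus $\mathcal V^a>\sqrt3/(2\sqrt\pi)$.
\end{rem}

\section{Approximation by predictable functions}\label{sec:3}
Put
$$r_k=k+1+\sum_{i=0}^k\fat_{2^{-i}}(\mathcal F),\qquad\omega_k=\sum_{j\ge k}2^{-j}\sqrt{r_j}.$$
By \eqref{1.3} and subadditivity of the square root, $\omega_0<\infty$. Hence $\omega_k\to0$.

A \emph{predictor} is a sequence of maps $p_t:\mathcal Z^t\to[-1,1]$. The next lemma is a version, for arbitrary sequences, of the fractional covering bounds of \cite{ABD21,BDR21}, which in turn build on \cite{BPS09}. By $\KL$ we denote relative entropy.

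\begin{lem}\label{lem:pred}
For any $k\ge0$, $n\ge1$ there are finitely many predictors $p^a$ and a probability $\pi$ on their indices with the following property. For all $f\in\mathcal F$ and $z_1^n$ there is a probability $\kappa$ such that
$$\KL(\kappa\|\pi)\le8r_k,\qquad\sum_a\kappa(a)\frac1n\sum_{t=1}^n\bigl(f(z_t)-p_t^a(z_1^t)\bigr)^2\le5\cdot4^{-k}.$$
\end{lem}
\begin{proof}
Let $\alpha=2^{-k}$, and let $[f]$ be $f$ rounded to a nearest multiple of $\alpha$. For a nonempty $V\subset\mathcal F$ put $r(V)=\sum_{i=0}^k\fat_{2^{-i}}(V)$. Given $z$, put $V_y=\{f\in V:[f](z)=y\}$, and choose $y_0=y_0(V,z)$ maximizing $r(V_y)$ over the nonempty $V_y$.

Suppose that $V_y\ne\emptyset$ and $y=y_0+b\alpha$ with $|b|\ge2$. The values of $V_y$ and $V_{y_0}$ at $z$ are separated by $(|b|-1)\alpha$. At any scale not exceeding this number, shattered trees for the two classes can be joined under the root $z$. So one of the two classes has a smaller dimension than $V$. At least $\log_2|b|$ of the scales $2^{-i}$, $0\le i\le k$, qualify. Therefore
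\begin{equation}\label{3.1}
2r(V_y)\le r(V_y)+r(V_{y_0})\le2r(V)-\log_2|b|.
\end{equation}

Put $\theta=\min\{1/3,r_k/n\}$. Under $\pi$ the integers $a_1,\dots,a_n$ are independent. Each equals $b$ with probability $\theta/b^2$ for $2\le|b|\le2/\alpha$, and equals $0$ with the remaining probability, which is at least $1-4\theta/3\ge e^{-2\theta}$. The predictor $p^a$ starts with $V=\mathcal F$. At time $t$ it computes $y=y_0(V,z_t)+a_t\alpha$. If $a_t\ne0$ and $V_y\ne\emptyset$, it outputs $y$ and replaces $V$ by $V_y$. Otherwise it outputs $y_0(V,z_t)$ and keeps $V$.

Define $\kappa$ sequentially. Let $b_t=([f](z_t)-y_0(V,z_t))/\alpha$. Put $\lambda_t=\min\{1,\theta b_t^2\}$ if $|b_t|\ge2$, and $\lambda_t=0$ otherwise. Take $a_t=b_t$ with probability $\lambda_t$, and $a_t=0$ with probability $1-\lambda_t$. Then $f$ always stays in $V$, and \eqref{3.1} implies
$$\E_\kappa\sum_t\lambda_t\le\E_\kappa\sum_{t:|b_t|\ge2}\lambda_t\log_2|b_t|\le2r_k.$$
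The conditional relative entropy of $a_t$ is at most $4\lambda_t\ln|b_t|+2\theta$, where the first term is absent if $\lambda_t=0$. So $\KL(\kappa\|\pi)\le(8\ln2+2)r_k\le8r_k$.

If $\theta=1/3$, the output is always within $\alpha$ of $[f](z_t)$. Otherwise its squared distance from $[f](z_t)$ is at most $\alpha^2(1+\lambda_t/\theta)$, and the expected sum of these terms is at most $3n\alpha^2$. It remains to note that $(\sqrt3+1/2)^2<5$.
\end{proof}

We combine this lemma with a standard inequality. Let $\varepsilon_t$ be signs adapted to a filtration $(\mathscr G_t)$ and conditionally uniform given $\mathscr G_{t-1}$. Let $h_t^a$ be $\mathscr G_{t-1}$-measurable. If $\pi$ is fixed and $\kappa$ is a random probability with $\KL(\kappa\|\pi)\le K$, then
\begin{equation}\label{3.2}
\E\sum_a\kappa(a)\sum_t\varepsilon_th_t^a\le\Bigl(2K\,\E\sum_a\kappa(a)\sum_t(h_t^a)^2\Bigr)^{1/2}.
\end{equation}
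Indeed, $U_a=\sum_t(\lambda\varepsilon_th_t^a-\lambda^2(h_t^a)^2/2)$ satisfies $\E e^{U_a}\le1$, and $\sum\kappa(a)U_a\le K+\ln\sum\pi(a)e^{U_a}$. Take expectations and optimize over $\lambda>0$.

\begin{lem}\label{lem:dual}
Formula \eqref{1.4} holds.
\end{lem}
\begin{proof}
For a bounded $h:\mathcal Z\to\mathbb R$ put $H(q,\nu)=\nu q+\nu h$. It suffices to prove that
$$\inf_{q\in\mathcal Q}\sup_{\nu\in\mathcal P}H(q,\nu)=\sup_{\nu\in\mathcal P}\inf_{q\in\mathcal Q}H(q,\nu).$$
Indeed, backward induction then shows that $\sqrt n\,\mathcal V_n$ is the supremum over samples of $\E(\sum_t\inf_q\nu_tq-\inf_f\sum_tf(Z_t))$, which is \eqref{1.4}.

In the improper case $\mathcal Q$ is compact, and the minimax theorem \cite{Fan53} applies. In the proper case we use a threshold argument, as in \cite{HLM21}. Suppose that $\sup\inf H<a<b<\inf\sup H$. The minimax theorem does hold if either player is confined to the convex hull of finitely many points. So we can choose $q_1,\nu_1,q_2,\nu_2,\dots$ successively with
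$$H(q_j,\nu_i)>b\quad(j\le i),\qquad H(q_j,\nu_i)<a\quad(j>i).$$
Run a binary search in $\{1,\dots,2^n\}$. At step $t$ let $i_t$ be the last index in the lower half of the current interval. Draw $Z_t$ from $\nu_{i_t}$, then draw an independent sign $\varepsilon_t$. Keep the lower half if $\varepsilon_t=1$ and the upper half otherwise. The final index $j$ depends only on the signs, and
$$\E\sum_t\varepsilon_tq_j(Z_t)=\E\sum_t\varepsilon_t\Bigl(H(q_j,\nu_{i_t})-\frac{a+b}2\Bigr)\ge\frac{n(b-a)}2.$$
Since $q_j\in\conv\mathcal F$, some random $f^*\in\mathcal F$ gives at least the same value. But Lemma \ref{lem:pred} and \eqref{3.2} bound this value by $\sqrt5\,2^{-k}n+4\sqrt{r_kn}$. Taking $k$ large and then $n$ large, we get a contradiction.
\end{proof}

The next lemma is an equicontinuity estimate around finitely many predictable centers. Its proof combines sequential symmetrization \cite{RST15b} with chaining by relative entropy (cf. \cite{AB07}).

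\begin{lem}\label{lem:local}
There are an absolute constant $C$ and numbers $n_k$ with the following property. Consider a sample of length $n\ge n_k$, predictable functions $g^1,\dots,g^N$ with $\ln N\le20r_k$, and arbitrary random elements $f^*\in\mathcal F$, $i^*\in\{1,\dots,N\}$, $s\in\{-1,0,1\}$. If $\E s^2\|f^*-g^{i^*}\|^2\le16\cdot4^{-k}$, then
$$\E s\bigl(X(f^*)-X(g^{i^*})\bigr)\le C\omega_k.$$
\end{lem}
\begin{proof}
Given the whole original experiment, draw $Z_1',\dots,Z_n'$ independently from $\nu_1,\dots,\nu_n$, and add independent signs $\varepsilon_t$. Let $(Y_{2t-1},Y_{2t})$ be $(Z_t',Z_t)$ if $\varepsilon_t=1$, and $(Z_t,Z_t')$ otherwise. Given the enlarged past, $Z_t$ and $Z_t'$ are i.i.d. Hence $\varepsilon_t$ is conditionally uniform given $\mathscr G_{t-1}=\mathscr F_{t-1}\vee\sigma(\varepsilon_1^{t-1},Y_1^{2t})$.

For $h\in\mathbb R^{2n}$ put
$$\Phi(h)=\frac1{\sqrt n}\sum_{t=1}^n\varepsilon_t(h_{2t-1}-h_{2t}),\qquad|h|_n^2=\frac1{2n}\sum_{l=1}^{2n}h_l^2.$$
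Then $|\Phi(h)|\le2\sqrt n\,|h|_n$. Identify a function $f$, a predictable function $g$ and a predictor $p$ with the vectors $(f(Y_l))$, $(g_{\lceil l/2\rceil}(Y_l))$ and $(p_l(Y_1^l))$. Their coordinates $2t-1$ and $2t$ are $\mathscr G_{t-1}$-measurable. If $h$ is selected from a finite family of vectors with this property, at a relative entropy cost at most $K$, then \eqref{3.2} gives
\begin{equation}\label{3.3}
|\E\Phi(h)|\le\bigl(8K\,\E|h|_n^2\bigr)^{1/2}.
\end{equation}
Selecting $(s,i^*)$ costs at most $\ln(3N)$ with respect to the uniform law. Lemma \ref{lem:pred}, applied to $f^*$ and $Y_1^{2n}$, gives random predictors $p^{(j)}$ of cost at most $8r_j$ with $\E|f^*-p^{(j)}|_n^2\le5\cdot4^{-j}$. We draw them conditionally independently, so that their costs add.

Let $h^*=f^*-g^{i^*}$. Averaging over $Z'$, we get $\E sX(h^*)=\E s\Phi(h^*)$ and
$$\E s^2|h^*|_n^2=\E s^2\|h^*\|^2-\frac1{2\sqrt n}\E s^2\Phi\bigl((h^*)^2\bigr),$$
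where the square is taken coordinatewise. Replacing $f^*$ by $p^{(2k)}$ changes the last term by at most $4\sqrt5\cdot4^{-k}$. After this replacement, \eqref{3.3} bounds it by $6\sqrt{30r_{2k}/n}$. So $\E s^2|h^*|_n^2\le26\cdot4^{-k}$ if $n_k$ is large enough.

Now write
$$sh^*=s(p^{(k)}-g^{i^*})+\sum_{j=k}^{l-1}s(p^{(j+1)}-p^{(j)})+s(f^*-p^{(l)}).$$
The first term has cost at most $30r_k$ and mean squared norm at most $62\cdot4^{-k}$. For the $j$-th term of the sum the bounds are $18r_{j+1}$ and $13\cdot4^{-j}$. Apply \eqref{3.3} to each of them. The last term contributes at most $2\sqrt{5n}\,2^{-l}$, which vanishes as $l\to\infty$.
\end{proof}

In particular, taking $N=1$ and $g^1=0$, we obtain for any event $A$
\begin{equation}\label{3.4}
\E\mathbf 1_A|X(f^*)|\le C\omega_k\qquad\text{if }\mathsf P(A)\le4^{-k},\ n\ge n_k.
\end{equation}
We next show that suitable centers exist.

\begin{lem}\label{lem:net}
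Let $N=\lfloor e^{20r_k}\rfloor$ and $n\ge16^{k+1}N$. Consider a sample of length $n$ and a random element $f^*\in\mathcal F$. After an enlargement of the space and the filtration, which leaves the laws $\nu_t$ unchanged, there are predictable functions $g^1,\dots,g^N$ and a random index $i^*$ such that
$$\E\|f^*-g^{i^*}\|^2\le15\cdot4^{-k}.$$
\end{lem}
\begin{proof}
In Lemma \ref{lem:pred} fix $f$ and $z_1^n$, and let $B$ be the set of indices whose average squared error is at most $10\cdot4^{-k}$. Then $\kappa(B)\ge1/2$. From $\KL(\kappa\|\pi)\ge\kappa(B)\ln(1/\pi(B))-\ln2$ we get $\pi(B)\ge e^{-18r_k}$. So $N$ independent draws $a^1,\dots,a^N$ from $\pi$ all miss $B$ with probability at most $e^{18r_k}/N\le4^{-k}$.

Draw $Z_t'$ as in the previous proof. Add $a^1,\dots,a^N$ and $Z_1',\dots,Z_t'$ to $\mathscr F_t$; this does not change the conditional laws of the sample. Put
$$g_t^i(z)=p_t^{a^i}(Z_1',\dots,Z_{t-1}',z),\qquad e_i=\frac1n\sum_t(f^*-g_t^i)^2(Z_t'),$$
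and let $i^*$ minimize $e_i$. Since $e_i\le4$, we have $\E e_{i^*}\le14\cdot4^{-k}$. Given the original experiment and $a^1,\dots,a^N$, the difference $\|f^*-g^i\|^2-e_i$ is an average of $n$ martingale differences bounded by $4$. So its maximum over $i$ has expectation at most $4\sqrt{N/n}\le4^{-k}$.
\end{proof}

\begin{rem}
Condition \eqref{1.3} enters our proofs only through Lemma \ref{lem:pred} and the finiteness of $\omega_0$. Predictors can be composed with Lipschitz maps. Hence Theorem \ref{th:main} also holds for any loss class $\{z\mapsto\ell(h(z),z):h\in\mathcal H\}$, where $\mathcal H$ satisfies \eqref{1.3} and $\ell:[-1,1]\times\mathcal Z\to[-1,1]$ is $1$-Lipschitz in its first argument. This includes binary classes of finite Littlestone dimension with arbitrary bounded losses.
\end{rem}

\section{Change of horizon}\label{sec:4}
Denote by $W_2$ the quadratic Wasserstein distance between laws, and by $|\cdot|$ the Euclidean norm of a vector or a matrix.

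\begin{lem}\label{lem:clt}
For every $N$ there is a nondecreasing concave function $\psi$ with $\psi(0+)=0$ and the following property. Let $\xi_1^l$ be martingale differences in $[-2,2]^N$ with conditional covariances $\Sigma_t$. Let $\Sigma$ be a nonrandom covariance matrix with entries in $[-1,1]$. Then
$$W_2^2\Bigl(\frac1{\sqrt l}\sum_{t=1}^l\xi_t,\ \mathcal N(0,\Sigma)\Bigr)\le\psi\Bigl(\frac1l+\E\Bigl|\frac1l\sum_{t=1}^l\Sigma_t-\Sigma\Bigr|\Bigr).$$
\end{lem}
\begin{proof}
Let $\psi_0(x)$ be the supremum of the left-hand side over all cases where the argument on the right is at most $x$. This function is bounded. Consider a sequence of cases with arguments tending to zero. Passing to a subsequence, we may assume that $\Sigma$ converges. The martingale central limit theorem \cite[Corollary 3.1]{HH80}, applied to linear functionals, gives weak convergence to the corresponding normal law. The second moments converge as well, so the distance tends to zero. Thus $\psi_0(0+)=0$, and we take its least concave majorant.
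\end{proof}

To prove Proposition \ref{prop:key}, we cut a given sample into blocks. Each block of a new sample is drawn from the average law of the \emph{previous} old block, and is coupled with the \emph{current} old block. The delay makes the new laws predictable. The coupling keeps the old function $f^*$ profitable on the new data. We show that the delay costs little, in the spirit of approximation by piecewise constant controls \cite{Kry99}.

\begin{proof}[Proof of Proposition \ref{prop:key}]
Take a sequence of samples showing that $c$ is attainable. By appending $o(n)$ deterministic rounds, we may assume that every fixed integer divides their lengths $n$ eventually. Choose $k$ with $4C\omega_k\le\eta/4$, and apply Lemma \ref{lem:net}. We may assume that $\mathscr F_n$ contains all events.

\emph{Step 1. Blocks.} Put $\xi_t=(\nu_tg_t^i-g_t^i(Z_t))_{i=1}^N$, and let $\Sigma_t$ be its conditional covariance. The processes $x\mapsto\int_0^x\Sigma_{\lceil ny\rceil}\,dy$ are uniformly Lipschitz on $[0,1]$. Pass to a subsequence along which they converge in law to a Lipschitz process $A$.

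Split the rounds into consecutive blocks $B_0,\dots,B_R$ of length $L=n/(R+1)$. Let $\overline\Sigma_j$ and $\overline\nu_j$ be the averages of $\Sigma_t$ and $\nu_t$ over $B_j$. With $h=1/(R+1)$,
$$\lim_n\E\frac1R\sum_{j=1}^R|\overline\Sigma_j-\overline\Sigma_{j-1}|\le2\E\int_h^1|A'(y)-A'(y-h)|\,dy.$$
The right-hand side tends to zero with $h$, by continuity of translations in $L^1$ and dominated convergence. Choose $\gamma\in(0,1/15]$ such that
\begin{equation}\label{4.1}
\sqrt{2N\gamma}+2\sqrt{\psi(2\gamma)}\le\eta/4.
\end{equation}
Then fix $R\ge1/\gamma$ such that, for all large $n$,
\begin{equation}\label{4.2}
\frac1L+\E\frac1R\sum_{j=1}^R|\overline\Sigma_j-\overline\Sigma_{j-1}|\le2\gamma.
\end{equation}
Choose $l_0\ge n_k$ with $1/l_0+N/\sqrt{l_0}\le2\gamma$. None of these choices involves $\delta$.

Given $\delta>0$, fix one sample of length $n\ge n_k$ satisfying \eqref{4.2} and
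\begin{equation}\label{4.3}
\E X(f^*)\ge c-\eta/4,\qquad(R+1)\E D(f^*)\le\delta\,4^{-k}.
\end{equation}
We call it the old sample. Let $S$ be the finite set of values of $f^*$, and let $\mathscr H_j$ be the $\sigma$-algebra at the end of $B_j$.

\emph{Step 2. The new sample.} Let $l\ge l_0$ and $m=Rl$. First generate an atom of $\mathscr H_0$. Then perform the following stage for $j=1,\dots,R$. Draw fresh independent indices $\tau_{j,1},\dots,\tau_{j,l}$ uniformly from $B_{j-1}$. Given these indices and the current atom of $\mathscr H_{j-1}$, consider two finitely supported laws. The first is the original conditional law of the next atom, that of $\mathscr H_j$. The second is the law of independent points $\zeta_{j,s}\sim\nu_{\tau_{j,s}}$, $s\le l$. They determine the centered vectors
$$M_j=\frac1{\sqrt L}\sum_{t\in B_j}\xi_t,\qquad
\widetilde M_j=\frac1{\sqrt l}\sum_{s=1}^l\bigl(\nu_{\tau_{j,s}}g^i_{\tau_{j,s}}-g^i_{\tau_{j,s}}(\zeta_{j,s})\bigr)_{i=1}^N.$$
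Draw the next atom and the points jointly, from a coupling that attains the $W_2$ distance between $M_j$ and $\widetilde M_j$. We choose this coupling as a function of the current atom and of $\tau_{j,1},\dots,\tau_{j,l}$ only.

Order the points $\zeta_{j,s}$ lexicographically. The construction has three properties.
\begin{enumerate}
\item[(i)] The old sample, together with $f^*$ and $i^*$, keeps its law and is independent of all indices $\tau$.
\item[(ii)] Given $\mathscr H_{j-1}$, all indices $\tau$ and the earlier points, $\zeta_{j,s}$ has law $\nu_{\tau_{j,s}}$.
\item[(iii)] Given only $\mathscr H_{j-1}$ and the earlier points, $\zeta_{j,s}$ has law $\overline\nu_{j-1}$.
\end{enumerate}
Thus $\zeta$ is a sample of length $m$ in two filtrations. Denote the functional $X$ by $\widetilde X$ in the filtration (ii), and by $\overline X$ in the filtration (iii). The functions $\widetilde g^i=(g^i_{\tau_{j,s}})$ are predictable in the first of them.

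\emph{Step 3. Comparison of the samples.} Apply Lemma \ref{lem:clt} conditionally to $M_j$ and to $\widetilde M_j$, in both cases with $\Sigma=\overline\Sigma_{j-1}$. Independence of the indices gives
$$\E\Bigl|\frac1l\sum_{s=1}^l\Sigma_{\tau_{j,s}}-\overline\Sigma_{j-1}\Bigr|\le\frac N{\sqrt l}.$$
The vectors $M_j-\widetilde M_j$ are martingale differences with respect to the stages. So the triangle inequality for $W_2$, \eqref{4.2} and concavity of $\psi$ imply
$$\E\Bigl|\frac1{\sqrt R}\sum_{j=1}^R(M_j-\widetilde M_j)\Bigr|^2=\frac1R\sum_{j=1}^R\E|M_j-\widetilde M_j|^2\le4\psi(2\gamma).$$
Define $M_0$ by the same formula as $M_j$. Then
$$(X(g^i))_{i=1}^N=\frac1{\sqrt{R+1}}\sum_{j=0}^RM_j,\qquad(\widetilde X(\widetilde g^i))_{i=1}^N=\frac1{\sqrt R}\sum_{j=1}^R\widetilde M_j.$$
The $M_j$ are orthogonal and $\E|M_j|^2\le N$. So the first vector is within $\sqrt{2N/R}$ of $R^{-1/2}\sum_{j=1}^RM_j$ in $L^2$. By \eqref{4.1},
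$$\E\max_i|X(g^i)-\widetilde X(\widetilde g^i)|\le\eta/4.$$

By (i), in the filtration (ii) we have
$$\E\|f^*-\widetilde g^{i^*}\|^2\le\frac{R+1}R\cdot15\cdot4^{-k}\le16\cdot4^{-k}.$$
Apply Lemma \ref{lem:local} to the old sample with the multiplier $1$, and to the new one with the multiplier $-1$. Property (i) also gives $\E\nu_{\tau_{j,s}}f^*=\E\overline\nu_{j-1}f^*$. We conclude that
\begin{equation}\label{4.4}
\E\overline X(f^*)=\E\widetilde X(f^*)\ge\E X(f^*)-2C\omega_k-\eta/4.
\end{equation}

\emph{Step 4. Elimination.} Work in the filtration (iii). During the $j$-th new block use the $\mathscr H_{j-1}$-measurable set
$$S_j=\{f\in S:\Delta(\overline\nu_i,f)\le\delta\ \text{for }0\le i<j\}.$$
Convexity of $\Delta$, Markov's inequality and \eqref{4.3} show that $\mathsf P(f^*\notin S_R)\le4^{-k}$.

These sets may become empty. At the first block where this happens, modify the procedure: in all remaining rounds keep the set of the preceding new block, and draw fresh points from the law used in that block. If $S_1$ is already empty, use instead a fixed singleton $\{f_0\}$ and a fixed law in $\mathcal P^\delta_{\{f_0\}}$. The result is a $\delta$-elimination, which coincides with the sample $\zeta$ on the event $\{f^*\in S_R\}$. On the complementary event apply \eqref{3.4} to both samples. By \eqref{4.3} and \eqref{4.4}, the expected maximum in this elimination is at least
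$$\E\overline X(f^*)-2C\omega_k\ge c-3\eta/4.$$

Let $\mathcal I$ be the family of $\delta$-admissible subsets of $S\cup\{f_0\}$. It does not depend on $l$, and \eqref{2.5} gives $\max_{I\in\mathcal I}u_I^{Rl,\delta}(0,0)\ge c-3\eta/4$. For a general $m\ge Rl_0$ put $l=\lfloor m/R\rfloor$. Since $\sqrt m\,u_I^{m,\delta}(0,0)$ is nondecreasing,
$$\max_{I\in\mathcal I}u_I^{m,\delta}(0,0)\ge\sqrt{Rl/m}\,(c-3\eta/4).$$
This is at least $c-\eta$ for $m\ge m_0$, where $m_0$ depends only on $R$, $l_0$, $c$ and $\eta$.
\end{proof}

\begin{rem}
The number $R$ of blocks does not depend on the horizon. So, even for an infinite class, the regret $(\mathcal V^a-\eta)\sqrt m$ can be forced for all large $m$ by an adversary who ignores the learner's moves and changes the sampling law a bounded number of times.
\end{rem}

\section{Upper and lower bounds}\label{sec:5}
The following number measures how different two almost optimal functions can be:
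$$\sigma=\lim_{\delta\downarrow0}\sigma_\delta,\qquad
\sigma_\delta^2=\sup\bigl\{{\rm Var}_\nu(f-g):f,g\in\mathcal F,\ \nu\in\mathcal P^\delta_{\{f,g\}}\bigr\}.$$

\begin{thm}\label{th:bounds}
Under the condition \eqref{1.3},
\begin{equation}\label{5.1}
\frac\sigma{\sqrt{2\pi}}\le\mathcal V^a\le\liminf_{n\to\infty}\mathfrak R_n(\mathcal F).
\end{equation}
Moreover, $\mathcal V^a\le C\omega_k$ whenever $\sigma\le2^{1-k}$.
\end{thm}
\begin{proof}
An i.i.d. sample from $\nu\in\mathcal P^\delta_{\{f,g\}}$ is a $\delta$-elimination with the constant set $\{f,g\}$. By the central limit theorem, $v^\delta_{\{f,g\}}(0,0)\ge({\rm Var}_\nu(f-g)/(2\pi))^{1/2}$. This proves the lower bound.

For the upper bound, let $\Lambda_I'$ consist of the vectors
$$(\nu f-f(Z)+\varepsilon\,\nu f)_{f\in I},\qquad Z\sim\nu\in\mathcal P,$$
where $\varepsilon$ is an independent sign. Their covariances are $(\nu(fg))_{f,g\in I}$. Define $w_I^n$ by \eqref{2.3} with these families, allowing only $J=I$. The functions $w_I^n$ are convex in $x$, and $w_J^n\le w_I^n$ for $J\subset I$. Jensen's inequality in $\varepsilon$ and backward induction give $u_I^{n,\delta}\le w_I^n$. By the proof of Theorem \ref{th:finite}, $w_I^n$ converges to the solution of
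$$-\partial_tw-\frac12\sup_{z\in\mathcal Z}\sum_{f,g\in I}f(z)g(z)\,\partial_{x_fx_g}w=0,\qquad w(1,x)=\max_{f\in I}x_f.$$
The main theorem of \cite{Rok16} states that $w(0,0)=\lim_n\mathfrak R_n(I)$. Hence $v_I^\delta(0,0)\le\liminf_n\mathfrak R_n(\mathcal F)$.

Finally, in a $\delta$-elimination choose $g_t\in I_t$ predictably. Then $\E X(g)=0$, and $\|f-g\|^2\le\sigma_\delta^2+\delta^2$ for every $f\in I_n$. For small $\delta$ this is at most $16\cdot4^{-k}$, and Lemma \ref{lem:local} with $N=1$ gives $v_I^\delta(0,0)\le C\omega_k$.
\end{proof}

Thus the factor $2$ in \eqref{1.2} is not needed in the limit. Both inequalities \eqref{5.1} become equalities for $\mathcal Z=\{-1,1\}$, $\mathcal F=\{z,-z\}$ in the proper case.

It was shown in \cite{AABR09} that distinct risk minimizers force regret of order $\sqrt n$. The last assertion of Theorem \ref{th:bounds} provides a converse.

\begin{cor}\label{cor:fast}
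Under the condition \eqref{1.3} the following are equivalent: {\rm(a)} the minimax regret is $o(\sqrt n)$; {\rm(b)} the minimax expected regret over i.i.d. sequences with laws in $\mathcal P$ is $o(\sqrt n)$; {\rm(c)} $\sigma=0$.
\end{cor}
\begin{proof}
Clearly, (a) implies (b). By Theorem \ref{th:bounds}, (c) implies (a). If $\sigma>0$, choose for each $n$ a pair $f,g$ and a law $\nu\in\mathcal P^{1/n}_{\{f,g\}}$ with ${\rm Var}_\nu(f-g)\to\sigma^2$. On an i.i.d. sample from $\nu$, any learner has expected regret at least $\sqrt n\,\E\max\{X(f),X(g)\}-1$. By Lindeberg's theorem this is asymptotic to $\sigma\sqrt{n/(2\pi)}$.
\end{proof}

As an illustration, we compute the limit for the online geometric median. It does not depend on the dimension or on the shape of the domain.

\begin{thm}
Let $\mathcal Z\subset\mathbb R^d$ be compact and convex, of diameter $b\le1$. Let $\mathcal F=\{f_y:y\in\mathcal Z\}$, where $f_y(z)=|y-z|$. In the proper case $\mathcal V^a=b/\sqrt{2\pi}$.
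\end{thm}
\begin{proof}
Condition \eqref{1.3} follows from the entropy bound in Section \ref{sec:1}. The uniform law on the two ends of a diameter shows that $\sigma\ge b$. So it remains to prove the upper bound.

For any Borel law $\nu$ on $\mathcal Z$ the minimizers of $y\mapsto\nu f_y$ form a segment or a point. Indeed, they form a compact convex set. Between two minimizers, $|y-z|$ is affine in $y$ for $\nu$-almost all $z$, so $\nu$ is carried by the line through them. This excludes three noncollinear minimizers.

Fix $k\ge1$ and $\rho=4^{-k}$. By weak compactness there is $\delta\le\rho$ such that the points indexing any $\delta$-admissible set $I$ lie within $\rho$ of a segment $\{a+xe:0\le x\le b'\}\subset\mathcal Z$. Here $|e|=1$ and $b'\le b$. Consider a $\delta$-elimination with $I_1\subset I$, and put $\phi_x=f_{a+xe}$. Let $x_t$ minimize $\nu_t\phi_x$ over $[0,b']$. Choose subgradients $h_t(z)\in[-1,1]$ of $x\mapsto\phi_x(z)$ at $x_t$ so that $(x-x_t)\nu_th_t\ge0$ on $[0,b']$. The predictable functions
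$$g_t^x=\phi_{x_t}+(x-x_t)h_t$$
satisfy $0\le\phi_x-g_t^x\le2$ and $\nu_t(\phi_x-g_t^x)\le\Delta(\nu_t,\phi_x)$.

Restrict $x$ to the multiples of $\rho$. Any $f^*\in I_n$ is uniformly within $2\rho$ of some $\phi_{x^*}$, and then $\Delta(\nu_t,\phi_{x^*})\le3\rho$ for all $t$. So $\|f^*-g^{x^*}\|\le2\rho+\sqrt{6\rho}\le4\cdot2^{-k}$. Since $X(g^x)=X(g^0)+xX(h)$, Lemma \ref{lem:local} gives, for large $n$,
$$\E X(f^*)\le b\,\E\max\{X(h),0\}+C\omega_k.$$
The conditional variances of $h_t(Z_t)$ do not exceed $1$. Raise them to $1$ by adding predictable multiples of independent signs. Jensen's inequality and the martingale central limit theorem show that $\limsup_n\E\max\{X(h),0\}\le1/\sqrt{2\pi}$. It remains to let $k\to\infty$.
\end{proof}

\section{Optimality of the integral condition}\label{sec:6}
Subject to a mild regularity assumption, no bound on the dimension with a divergent integral guarantees convergence, even to an infinite limit.

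\begin{thm}
Let $\varphi:(0,1]\to(0,\infty)$ be such that $\alpha\varphi(\alpha)$ is nonincreasing and $\int_0^1\sqrt{\varphi(\alpha)}\,d\alpha=\infty$. There is a class with $\fat_\alpha(\mathcal F)\le\varphi(\alpha)$ for $0<\alpha\le1$ such that, in the proper case,
$$\liminf_{n\to\infty}\mathcal V_n=0,\qquad\limsup_{n\to\infty}\mathcal V_n=\infty.$$
\end{thm}
\begin{proof}
Put $\varphi_k=\varphi(2^{-k})$ and $d_k=\lfloor\varphi_k/4\rfloor$. Then $\varphi_{k+1}\ge2\varphi_k$ and $\sum_k2^{-k}\sqrt{d_k}=\infty$. Below we choose successive finite intervals $K_1,K_2,\dots$ of indices $k\ge1$ with $d_k\ge1$, and numbers $0<c_k\le1/(2d_k)$. Let $K$ be the union of these intervals. For $z=(z_k)_{k\in K}$, $z_k\in\{0,\pm e_1,\dots,\pm e_{d_k}\}\subset\mathbb R^{d_k}$, define
$$f_\theta(z)=\sum_{k\in K}2^{-k-4}\bigl(\langle\theta_k,z_k\rangle+c_k|\theta_k|^2\bigr),\qquad\theta_k\in[0,1]^{d_k}.$$
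The $k$-th summand is bounded by $2^{-k-3}$ and is $2^{-k-3}$-Lipschitz in $\theta_k$ for the supremum norm.

Let $2^{-l-1}<\alpha\le2^{-l}$. For $k\le l$, divide the range of each coordinate of $\theta_k$ into $4^{l-k}$ equal parts. Two functions from the same cell differ by at most $2^{-l-2}+2^{-l-3}<\alpha$. Counting the cells, we get
$$\fat_\alpha(\mathcal F)\le\sum_{k\le l}2(l-k)d_k\le\varphi_l\le\varphi(\alpha).$$

We make the choices inductively. Take $K_j$ so long that
$$\sum_{k\in K_j}2^{-k-4}\sqrt{d_k/(2\pi)}\ge j+2.$$
Let $\nu$ make $z_k$ uniform on $\{\pm e_i\}$ for $k\in K_j$, and zero for all other $k$. Then $\nu f_\theta\ge0$ for all $\theta$, so every learner has a nonnegative expected loss on an i.i.d. sample from $\nu$. Let $T_{n,k}$ be the sum of the first coordinates of $z_k$ over this sample. It has variance $n/d_k$. Choosing each coordinate of $\theta_k$, $k\in K_j$, from $\{0,1\}$ in hindsight, we obtain
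$$\mathcal V_n\ge\sum_{k\in K_j}2^{-k-4}d_k\Bigl(\frac{\E\max\{-T_{n,k},0\}}{\sqrt n}-c_k\sqrt n\Bigr).$$
By the central limit theorem we can choose $n_j\ge j$, and then the numbers $c_k$, $k\in K_j$, so that $\mathcal V_{n_j}\ge j$.

Let $\mathcal F_j$ be the class defined by $K_1,\dots,K_j$ alone. It is a finite-dimensional Lipschitz family, so it satisfies \eqref{1.3}. Its risks are strongly convex in $\theta$, uniformly in $\nu$, so it has $\sigma=0$. By Corollary \ref{cor:fast}, its normalized minimax regret is at most $1/j$ at some horizon $m_j\ge j^2$. Start $K_{j+1}$ so far out that all later summands together are bounded by $1/m_j$. A learner who plays within $\mathcal F_j$ then guarantees $0\le\mathcal V_{m_j}\le1/j+1/\sqrt{m_j}\le2/j$.
\end{proof}

Our proof of Theorem \ref{th:main} is based on compactness. It describes asymptotically optimal adversaries, but gives neither a rate of convergence nor an explicit strategy for the learner. We leave both questions open.

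\begin{thebibliography}{99}
\bibitem{AABR09} J. Abernethy, A. Agarwal, P.L. Bartlett, A. Rakhlin, \emph{A stochastic view of optimal regret through minimax duality}. Proc. COLT, 2009.
\bibitem{ABD21} N. Alon, O. Ben-Eliezer, Y. Dagan, S. Moran, M. Naor, E. Yogev, \emph{Adversarial laws of large numbers and optimal regret in online classification}. Proc. STOC, 2021; arXiv:2101.09054.
\bibitem{AB07} J.-Y. Audibert, O. Bousquet, \emph{Combining PAC-Bayesian and generic chaining bounds}. J. Mach. Learn. Res. \textbf{8} (2007), 863--889.
\bibitem{BS91} G. Barles, P.E. Souganidis, \emph{Convergence of approximation schemes for fully nonlinear second order equations}. Asymptotic Anal. \textbf{4} (1991), 271--283.
\bibitem{BEZ20} E. Bayraktar, I. Ekren, X. Zhang, \emph{Finite-time 4-expert prediction problem}. Comm. Partial Differential Equations \textbf{45} (2020), 714--757.
\bibitem{BPS09} S. Ben-David, D. P\'al, S. Shalev-Shwartz, \emph{Agnostic online learning}. Proc. COLT, 2009.
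\bibitem{BDR21} A. Block, Y. Dagan, A. Rakhlin, \emph{Majorizing measures, sequential complexities, and online learning}. Proc. COLT, 2021; arXiv:2102.01729.
\bibitem{CD26} J. Calder, N. Drenska, \emph{An explicit solution of the five-expert prediction PDE and the exact optimality set of COMB}. arXiv:2609.14892, 2026.
\bibitem{Cov} T.M. Cover, \emph{Behavior of sequential predictors of binary sequences}. Trans. Fourth Prague Conf. on Information Theory (1965), 263--272.
\bibitem{CIL92} M.G. Crandall, H. Ishii, P.-L. Lions, \emph{User's guide to viscosity solutions of second order partial differential equations}. Bull. Amer. Math. Soc. \textbf{27} (1992), 1--67.
\bibitem{DeM96} B. De Meyer, \emph{Repeated games, duality and the central limit theorem}. Math. Oper. Res. \textbf{21} (1996), 237--251.
\bibitem{DK20} N. Drenska, R.V. Kohn, \emph{Prediction with expert advice: a PDE perspective}. J. Nonlinear Sci. \textbf{30} (2020), 137--173.
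\bibitem{Fan53} K. Fan, \emph{Minimax theorems}. Proc. Nat. Acad. Sci. USA \textbf{39} (1953), 42--47.
\bibitem{HH80} P. Hall, C.C. Heyde, \emph{Martingale limit theory and its application}. Academic Press, 1980.
\bibitem{HLM21} S. Hanneke, R. Livni, S. Moran, \emph{Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games}. Proc. COLT, 2021.
\bibitem{Kry99} N.V. Krylov, \emph{Approximating value functions for controlled degenerate diffusion processes by using piece-wise constant policies}. Electron. J. Probab. \textbf{4} (1999), no. 2.
\bibitem{MZ76} J.-F. Mertens, S. Zamir, \emph{The normal distribution and repeated games}. Internat. J. Game Theory \textbf{5} (1976), 187--197.
\bibitem{Peng} S. Peng, \emph{Nonlinear expectations and stochastic calculus under uncertainty}. Springer, 2019.
\bibitem{RST15} A. Rakhlin, K. Sridharan, A. Tewari, \emph{Online learning via sequential complexities}. J. Mach. Learn. Res. \textbf{16} (2015), 155--186.
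\bibitem{RST15b} A. Rakhlin, K. Sridharan, A. Tewari, \emph{Sequential complexities and uniform martingale laws of large numbers}. Probab. Theory Related Fields \textbf{161} (2015), 111--153.
\bibitem{Rok15} D.B. Rokhlin, \emph{Central limit theorem under uncertain linear transformations}. Statist. Probab. Lett. \textbf{107} (2015), 191--198.
\bibitem{Rok16} D.B. Rokhlin, \emph{Asymptotic sequential Rademacher complexity of a finite function class}. arXiv:1605.03843, 2016.
\bibitem{San15} F. Sandomirskiy, \emph{On repeated zero-sum games with incomplete information and asymptotically bounded values}. arXiv:1509.01727, 2015.
\end{thebibliography}

\end{document}
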